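# Finite-State Relaxed Priority Queues: Rank Error Is Computable, Delay Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable concurrent priority queues deliberately return values out of order. Their quality is measured by the *rank error*, the number of values that one removal overtakes, and by the *delay*, the number of removals that overtake one value. Bouajjani, Enea and Wang reduced the case where both are zero, which is ordinary linearizability, to state reachability. We treat all bounds, for the completed executions of finite-state, data-independent implementations with finitely many priorities and unboundedly many threads. The worst-case rank error is computable: each bound is checked by a finite automaton, and it is decidable whether some bound holds. In contrast, for every fixed $k\ge1$ it is undecidable whether the delay is at most $k$, already with three totally ordered priorities. For arbitrary, possibly infinite, priority orders, a one-register automaton checks the rank error within a factor of two, and exactly when ties are unordered. With FIFO ties and infinitely many priorities, an exact automaton over finitely many data values need not exist.

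## 1 Introduction

Multicore schedulers, graph algorithms and simulators distribute work through concurrent priority queues. If such a queue is linearizable [11], all removals compete for the same minimal value. Many modern designs therefore relax the specification and allow a removal to return a value that is merely close to minimal. The $k$-LSM [18] does so with a worst-case guarantee. The SprayList [4] and the MultiQueue [17] aim at probabilistic ones.

Two quantities describe such a relaxation [17]. The *rank error* counts the better values left behind by a removal. The *delay* counts how often a value is left behind. Bounding either one by $k$ gives a sequential specification, and we would like to verify that an implementation is linearizable with respect to it.

Bouajjani, Enea and Wang [7] solved this problem for $k=0$. They characterized violations by automata, and obtained decidability for a class $\mathcal C$ of finite-state, data-independent implementations with finitely many priorities and any number of threads. Their main violation pattern is a removal *covered* by better values, whose puts have returned and whose removals have not been called.

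In this paper we consider every $k$. As in [7], priorities are partially ordered and only completed executions count. We prove two main results.

- **The worst-case rank error of an implementation in $\mathcal C$ is computable**, as an element of $\mathbb N\cup\{\infty\}$ (Theorem 12). Neither linearization points nor a candidate bound have to be supplied.
- **For every fixed $k\ge1$, it is undecidable whether an implementation in $\mathcal C$ has delay at most $k$**, as soon as three priorities form a chain (Theorem 16).

The two specifications count the same overtaking events and coincide for $k=0$. Both also have the semantic properties on which [7] is built, namely data independence and closure under projection.

The first result does not follow by counting covers. When equal priorities are served in FIFO order, a value may have to be inserted early to keep its own rank error small. It then obstructs other removals, which may force further early insertions. We describe these cascades by *certificates*, and show that they characterize the rank error of an execution (Theorem 6). This also gives a polynomial algorithm for a single execution with distinct values. We then show that a minimal certificate involves only $O(k+1)$ values per priority at any time. For finitely many priorities, a finite automaton can therefore check it (Theorem 9).

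Covers still determine the rank error within a factor of two. This lets us decide whether the error is bounded. It also yields a one-register automaton for arbitrary priority orders, which is exact when $k=0$ or ties are unordered (Theorem 10). Exactness is impossible in full generality (Proposition 11).

Section 2 defines the relaxed specifications. Section 3 characterizes the rank error of an execution, and Section 4 gives the reduction to reachability. Section 5 treats the delay, and Section 6 discusses related work. The longer proofs are in the appendices.

## 2 The Relaxed Priority Queue ADT

### 2.1 Executions

We fix an infinite set of values, a partial order $(\mathbb P,\prec)$ of priorities, and a subset $\mathbb F\subseteq\mathbb P$. Smaller priorities are served first. Values sharing a priority in $\mathbb F$ are served in FIFO order, and other ties are unordered. The specification in [7] has $\mathbb F=\mathbb P$.

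The operations are $\mathit{put}(v,p)$, $\mathit{rm}(v)$ and $\mathit{rm}(\mathit{empty},v)$. Following [7], the result of a removal is written as an argument, already in its call action, and an empty removal carries a ghost value $v$ that identifies it. An *execution* is a finite sequence of call and return actions in which each operation is called and later returns.

An execution is *differentiated* if its puts and empty removals all have distinct values. A differentiated execution is *sane* if no value is removed twice and every $\mathit{rm}(v)$ returns after a put of $v$ has been called.

Number the actions of a sane execution $1,2,\dots$. An *item* is a value that is put. For an item $x$ we write

- $p_x$ for its priority,
- $a_x<b_x$ for the positions of the call and return of its put,
- $c_x<d_x$ for those of its removal, with $c_x=d_x=\infty$ if it is not removed.

We also treat an empty removal as a removed item $x$, with $a_x=c_x$, $b_x=d_x$, and a new greatest priority $p_\infty\notin\mathbb F$. Its fictitious put will affect no other item.

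A *slot* is a half-integer $i+\frac12$. It stands for the time interval $(i,i+1)$.

### 2.2 Rank Error and Delay

A *linearization* of a sane execution chooses a time $s_x\in(a_x,b_x)$ for each item, and a time $t_x\in(c_x,d_x)$ with $s_x<t_x$ for each removed item. These times are distinct and are not integers. We set $t_x=\infty$ for the other items. An item $x$ is *present* between $s_x$ and $t_x$.

An item $y$ is *ahead of* $x$ if $p_y\prec p_x$, or if $p_y=p_x\in\mathbb F$ and $s_y<s_x$. This is a strict partial order. A removed item $x$ *overtakes* $y$ if $y$ is ahead of $x$ and is present at time $t_x$. In particular, an empty removal overtakes every stored value.

**Definition 1.** The *rank error* of a linearization is the largest number of items overtaken by one item. Its *delay* is the largest number of items that overtake one item. For a sane execution $e$, the numbers $\mathrm{rank}(e)$ and $\mathrm{delay}(e)$ are the respective minima over all linearizations. Both are $\infty$ if $e$ is differentiated but not sane.

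### 2.3 Data Independence and Observers

An *implementation* $\mathcal I$ is a set of executions. A *renaming* applies a function, not necessarily injective, to the values and leaves priorities unchanged. We call $\mathcal I$ *data-independent* [19, 2, 7] if it is closed under renaming and each of its executions is a renaming of a differentiated execution of $\mathcal I$.

We define $\mathrm{rank}(\mathcal I)$ and $\mathrm{delay}(\mathcal I)$ as suprema over the differentiated executions of $\mathcal I$. Differentiated executions suffice for checking data-independent implementations [7]. So $\mathrm{rank}(\mathcal I)\le k$ expresses linearizability with respect to the queue whose removals may skip $k$ values, and similarly for the delay. For $k=0$ both conditions are ordinary linearizability.

**Definition 2.** An *observer* is an automaton that reads actions whose values lie in a finite set of *colours*. It does not see operation identifiers. It *detects* a set $V$ of differentiated executions if, for every differentiated $e$, we have $e\in V$ exactly when some renaming of $e$ is accepted.

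If $\mathcal O$ detects $V$ and $\mathcal I$ is data-independent, then $\mathcal I\cap V=\emptyset$ iff $\mathcal I\cap\mathcal O=\emptyset$. The latter is a reachability question about the product of $\mathcal I$ and $\mathcal O$.

A finite observer with two colours detects the executions that are not sane. It checks that colour $1$ is put at most once and that, in some prefix, the returns of $\mathit{rm}(1)$ outnumber the calls of puts of $1$. We include it by union in all observers below, and consider only sane executions from now on.

The class $\mathcal C$ of [7] consists of programs over a finite set of priorities, run by any number of threads. They have finitely many shared and local variables, each holding a Boolean or a value. Values are copied but never tested, so these programs are data-independent. Methods may wait, and a run contributes an execution only if all its calls return.

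For a finite set of colours, the executions of such a program form the language of a labelled vector addition system with states (VASS) [6, 7]. Its counters record how many pending operations are in each local state. We require them all to be zero at acceptance.

## 3 Checking the Rank Error of Executions

### 3.1 Covers

An item $y$ is present throughout $(b_y,c_y)$ in every linearization. This suggests the following quantitative form of the covers in [7].

**Definition 3.** For a removed item $x$ and a slot $\tau$, let
$$N(x,\tau)=\{y:\ b_y<\tau<c_y,\text{ and either }p_y\prec p_x\text{ or }(p_y=p_x\in\mathbb F\text{ and }b_y\le a_x)\}.$$
The *cover number* of $e$ is
$$\mathrm{cov}(e)=\max_{x\text{ removed}}\ \ \min_{\max(a_x,c_x)<\tau<d_x}|N(x,\tau)|.$$
It is $0$ if there is no removal, and $\infty$ if $e$ is not sane.

Covers alone do not give the rank error.

**Example 4.** Let $0\prec1\prec2$ with $1\in\mathbb F$, and let $p_z=0$, $p_x=p_y=1$ and $p_r=2$. In the following execution, only the put of $x$ overlaps other operations:
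$$\mathit{put}(r)\cdot\mathit{call}(\mathit{put},x)\cdot\mathit{put}(y)\cdot\mathit{rm}(r)\cdot\mathit{ret}(\mathit{put},x)\cdot\mathit{put}(z)\cdot\mathit{rm}(x)\cdot\mathit{rm}(z)\cdot\mathit{rm}(y).$$
Its cover number is $1$. If $x$ is inserted before $r$ is removed, then $r$ overtakes $x$ and $y$. Otherwise $x$ overtakes $y$ and $z$. So the rank error is $2$.

Now replace each of $x,y,z$ by $n$ items whose corresponding operations are concurrent. The same argument gives cover number $n$ and rank error $2n$.

### 3.2 Certificates

To refute rank error $1$ in Example 4, we first deduce that $x$ must be inserted before position $b_y$. We then use $x$ to help cover $r$. A certificate records such deductions as deadlines on insertions.

**Definition 5.** A *deadline map* $\delta$ assigns a positive integer $\delta_y\le b_y$ to each item $y$ of some set $Y$. For items of $Y$ we use the following terms.

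- The item $y$ is *plain* if $\delta_y=b_y$, and *early* otherwise.
- It is *alive* at the slot $\tau$ if $\delta_y<\tau<c_y$.
- The *window* of a removed item $x$ is the set of slots in $(\max(\delta_x,c_x),d_x)$.
- $S_\delta(x,\tau)$ is the set of $y\in Y$ alive at $\tau$ such that $p_y\prec p_x$, or $p_y=p_x\in\mathbb F$ and $\delta_y\le\delta_x$.

The map is *$k$-valid* if every early item $x$ is removed and satisfies $|S_\delta(x,\tau)|>k$ at every slot $\tau$ of its window. A *$k$-certificate* is a $k$-valid map together with an item $r\in Y$, its *root*, such that $\delta_r=a_r$.

In Example 4 we obtain a $1$-certificate by taking $y$ and $z$ plain, $\delta_x=b_y$ and $\delta_r=a_r$. The next three statements hold for all $\mathbb P$ and $\mathbb F$, and are proved in Appendix A.

**Theorem 6.** *A sane execution $e$ satisfies $\mathrm{rank}(e)>k$ if and only if it has a $k$-certificate. Given the order and tie conventions of the priorities in $e$, the number $\mathrm{rank}(e)$ and an optimal linearization can be computed in polynomial time.*

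The gap in Example 4 is the largest possible.

**Lemma 7.** *We have $\mathrm{cov}(e)\le\mathrm{rank}(e)\le2\,\mathrm{cov}(e)$. If $\mathbb F=\emptyset$, then $\mathrm{rank}(e)=\mathrm{cov}(e)$.*

A certificate may contain arbitrarily many items, but an automaton only has to remember those that currently matter. Define the *span* of a non-root item $y\in Y$ as $(\delta_y,c_y)$ if $y$ is plain, and as $(\delta_y,d_y)$ if it is early.

**Lemma 8.** *Consider a $k$-certificate whose domain $Y$ is minimal under inclusion. Every non-root item $y\in Y$ satisfies $\delta_y<c_y$ and $p_y\in\mathbb P$. Every slot lies in the spans of at most $5(k+1)$ non-root items of any one priority.*

## 4 Reducing Rank Error to Reachability

### 4.1 Finitely Many Priorities

Let $\mathbb P$ be finite. We define an observer $\mathcal O_k$ that guesses a certificate. It has a colour $\top$ for ignored values and a colour $\rho$ for the root. For each $p\in\mathbb P$ it also has $5(k+1)$ *plain* colours and $5(k+1)$ *early* colours of priority $p$.

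The observer checks that every put of a plain or early colour has the priority of that colour. It checks that $\rho$ occurs in exactly one put and one removal, or else in a single empty removal. It guesses the priority of $\rho$ initially and verifies the guess. All other empty removals must have colour $\top$.

The observer maintains *records*, at most one per colour at a time.

- For a plain colour $\gamma$, the actions $\mathit{ret}(\mathit{put},\gamma)$ and $\mathit{call}(\mathit{rm},\gamma)$ must alternate, starting with the former. Each such return opens a record. The record is *alive* until the next such call, if there is one, and is then discarded.
- For an early colour $\gamma$, a record may be opened nondeterministically after any action. It is *alive* until the next $\mathit{call}(\mathit{rm},\gamma)$. It is then *waiting* until the next $\mathit{ret}(\mathit{rm},\gamma)$, which discards it. These two actions are rejected at any other stage.
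- The record of the root $r$ is opened at $a_r$. It is *alive* in $(a_r,c_r)$ and *waiting* in $(\max(a_r,c_r),d_r)$.

The *opening time* of a record is the position of the last action read when it is opened. The observer remembers only how the opening times of its current records compare, so it has finitely many states.

In each slot it performs the following test for every waiting record. More than $k$ alive records must have a smaller priority, or the same priority in $\mathbb F$ and an opening time that is no later. The observer accepts if all checks succeed and no record of an early colour remains.

**Theorem 9.** *Let $\mathbb P$ be finite and $k\ge0$. The finite observer $\mathcal O_k$, which has $10(k+1)|\mathbb P|+2$ colours, detects $\{e:\mathrm{rank}(e)>k\}$. Hence a data-independent implementation $\mathcal I$ satisfies $\mathrm{rank}(\mathcal I)\le k$ iff $\mathcal I\cap\mathcal O_k=\emptyset$.*

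The proof is in Appendix B.1. The theorem does not require $\mathcal I$ to be finite-state.

### 4.2 Arbitrary Priorities

As in [7], we now give the observer one register, holding an initially guessed priority. Guards compare the current priority with the register, or test whether the register lies in $\mathbb F$.

**Theorem 10.** *For all $\mathbb P$, $\mathbb F$ and $k$, there is an observer $\mathcal R_k$ with one register, three colours and $O(k+1)$ control states that detects $\{e:\mathrm{cov}(e)>k\}$. For a data-independent $\mathcal I$,*
$$\mathrm{rank}(\mathcal I)\le k\ \Longrightarrow\ \mathcal I\cap\mathcal R_k=\emptyset\ \Longrightarrow\ \mathrm{rank}(\mathcal I)\le2k.$$
*The first implication is an equivalence if $\mathbb F=\emptyset$ or $k=0$.*

*Proof.* The colours are $\top$, $\rho$ and $\gamma$. As before, $\rho$ identifies one removed item $r$. Its priority is kept in the register, or in the control state if it is $p_\infty$.

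The observer keeps a counter $n$ that must stay in $\{0,\dots,2k+2\}$. Each $\mathit{ret}(\mathit{put},\gamma,p)$ increments $n$. This action requires that $p\prec p_r$, or that $p=p_r\in\mathbb F$ and the put of $r$ has not yet been called. Each $\mathit{call}(\mathit{rm},\gamma)$ decrements $n$. The observer requires $n>k$ in every slot of $W=(\max(a_r,c_r),d_r)$.

At a slot $\tau$, at least $n$ items $y$ of colour $\gamma$ satisfy $b_y<\tau<c_y$, and they all belong to $N(r,\tau)$. So acceptance implies $\mathrm{cov}(e)>k$.

Conversely, let $r$ witness $\mathrm{cov}(e)>k$. Give colour $\gamma$ to a minimal set $Y$ such that $|Y\cap N(r,\tau)|>k$ for all slots $\tau\in W$. By minimality, each interval $(b_y,c_y)$ with $y\in Y$ contains a witness slot that lies in exactly $k+1$ of these intervals.

Consider the intervals containing a given slot $\tau$. Those whose witness is at most $\tau$ all contain the latest of these witnesses, so there are at most $k+1$ of them. The symmetric argument applies to the others. The counter $n$ equals the number of intervals containing the current slot, so it stays in range and the renaming is accepted.

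The implications follow from Lemma 7. ∎

One cannot combine the exactness of Theorem 9 with the generality of Theorem 10, however powerful the observer is. The following is proved in Appendix B.2.

**Proposition 11.** *There is a countable partial order $\mathbb P$ such that, for $\mathbb F=\mathbb P$, no observer with finitely many colours detects $\{e:\mathrm{rank}(e)>4\}$.*

### 4.3 Decidability Result

We use two facts about the language of a labelled VASS that accepts by reaching a given configuration. Its emptiness is decidable [14]. A finite automaton for its closure under taking subsequences is computable [9], so its finiteness is decidable too.

**Theorem 12.** *Given $\mathcal I\in\mathcal C$, with its finite priority order and the set $\mathbb F$, one can compute $\mathrm{rank}(\mathcal I)\in\mathbb N\cup\{\infty\}$.*

*Proof.* The product of the VASS for $\mathcal I$ with a finite observer is again a VASS. We can therefore decide whether all differentiated executions of $\mathcal I$ are sane, and we output $\infty$ if they are not. By Theorem 9 we can also decide $\mathrm{rank}(\mathcal I)\le k$ for each $k$. It remains to decide whether trying $k=0,1,2,\dots$ terminates. By Lemma 7, it does exactly when the cover numbers of $\mathcal I$ are bounded.

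Modify the observer of Theorem 10 as follows. Keep the register in the finite control, make $n$ an unbounded VASS counter, and drop the test $n>k$. In the first slot of $W$, allow a loop that decrements $n$ and emits a letter $\#$. After $W$, stop updating $n$ and allow it to be emptied. In the product with $\mathcal I$, make all other transitions silent.

Suppose the loop is taken $m$ times. Then $n$ stays nonnegative during $W$ exactly when the original count stays at least $m$. By the argument for Theorem 10, for $m\ge1$ the word $\#^m$ is accepted iff some differentiated $e\in\mathcal I$ has $\mathrm{cov}(e)\ge m$. So the cover numbers are bounded iff this VASS language is finite. ∎

## 5 Undecidability of Delay

Fix $k\ge1$, three priorities $0\prec1\prec2$, and any $\mathbb F$. As in [5], we represent counters by pending operations and let the specification detect false zero tests. Here the specification is fixed, so the tests have to be built from stored values. Each stored value allows only $k$ worse removals during its lifetime.

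### 5.1 Scripts

We use two kinds of items. A *guard* has priority $0$ or $1$. A *floater* has priority $1$ or $2$, and its put is called at the beginning of the execution and returns at the end. A *script* is a word over the following letters.

| Letters | Meaning |
|---|---|
| $[$ and $]$ | put a new guard of priority $0$; remove the oldest such guard |
| $\langle$ and $\rangle$ | the same for guards of priority $1$ |
| $\alpha$ and $\beta$ | remove an unused floater of priority $1$, respectively $2$ |
| $A^+$, $B^+$, $H^+$ | call the removal of an unused floater of priority $1$, $2$, $2$, respectively |
| $A^-$, $B^-$, $H^-$ | let some pending removal of that type return |

An *execution of the script* calls the puts of all floaters, performs the letters in order, and then lets these puts return. Each letter in the first three rows is a call immediately followed by its return. The removals of types $A$, $B$ and $H$ are called *jobs*.

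The time during which a guard is present is called a *cell* for priority $0$, and a *frame* for priority $1$. To *place* a job is to choose its linearization point. The lemmas of this section are proved in Appendix C.

**Lemma 13.** *An execution of a script has delay at most $m$ iff its jobs can be placed so that every cell contains at most $m$ removals of priority $1$ or $2$, and every frame contains at most $m$ removals of priority $2$.*

### 5.2 Zones

Write $u=\alpha^{k-1}$. Write $\diamond$ for the two-letter word $[\,]$, which starts a new cell and then ends the previous one. We define three words, called *zones*:
$$\begin{aligned}
Z_A&=\langle\ \diamond\ \beta^k\ \diamond\ u\ \diamond\ u\ \diamond\ \rangle\ u,\\
Z_B&=\diamond\ u\ \diamond\ \alpha\,u,\\
Z&=\langle\ \diamond\ u\ \,[\ H^+\,\langle\ \,]\ \,u\ \diamond\ H^-\beta^{k-1}\,\rangle\ \diamond\ u\ \diamond\ \rangle\ u.
\end{aligned}$$
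Our scripts have the form $[\,\alpha^k\,w\,]$, where $w$ is a concatenation of zones and letters $A^\pm,B^\pm$.

**Lemma 14.** *An execution of such a script has delay at most $k$ iff every $A$-job and every $B$-job can be assigned to a zone during which it is pending, in such a way that:*

1. *each $Z_A$ receives at most two $A$-jobs and no $B$-job;*
2. *each $Z_B$ receives at most one job;*
3. *each $Z$ receives either at most two $A$-jobs and no $B$-job, or a single $B$-job and nothing else.*

We will count $A$-jobs in pairs and $B$-jobs singly. Thus $Z$ takes one unit of either counter, and $Z_A$ takes only a unit of $A$. The zone $Z_B$ takes a unit of $B$, but only half a unit of $A$. By alternating the zero tests we make this half unit useless.

### 5.3 Simulating a Counter Machine

It is undecidable whether a two-counter machine $M$ halts when started with both counters zero [15]. Following Minsky, we encode its counter values $(i,j)$ by the number $2^i3^j$. This number is held in a counter $A$, and an auxiliary counter $B$ is used to update it. Consider the regular expression
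$$\mathit{Pass}(m,n)=(\mathit{inc}_B^{\,m}\,\mathit{dec}_A^{\,n})^*\ \mathit{zero}_A\ (\mathit{inc}_A\,\mathit{dec}_B)^*\ \mathit{zero}_B.$$
When its tests are truthful, it checks that $n$ divides $A$ and multiplies $A$ by $m/n$.

For the counter of $M$ encoded by the prime $n\in\{2,3\}$, translate

- an increment by $\mathit{Pass}(n,1)$,
- a decrement by $\mathit{Pass}(1,n)$,
- a successful zero test by $\bigcup_{0<j<n}\mathit{inc}_B^{\,j}\,\mathit{dec}_A^{\,j}\,\mathit{Pass}(n,n)$.

Begin with $\mathit{inc}_A$, follow the control graph of $M$, and finish at its halting state with $\mathit{inc}_B\,\mathit{dec}_A^*\,\mathit{dec}_B$. This defines a regular language $L_M$.

A word of $L_M$ is *balanced* if, ignoring the tests, both counters stay nonnegative and end at zero. A balanced word is *honest* if every test occurs when its counter is zero. Then $M$ halts iff an honest word exists. Every balanced word, honest or not, has two further properties.

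- **(P1)** Between any two occurrences of $\mathit{zero}_B$ there is a $\mathit{zero}_A$.
- **(P2)** The last letter is $\mathit{dec}_B$, and $A+B>0$ after every other decrement.

Property (P2) holds because each of these other decrements lies in a block that directly follows an increment of the opposite counter.

The script of a word is $[\,\alpha^k\,w\,]$, where $w$ is obtained by the substitution
$$\begin{array}{lll}
\mathit{inc}_A\mapsto A^+A^+,\quad&\mathit{dec}_A\mapsto Z\,A^-A^-,\quad&\mathit{zero}_A\mapsto Z_A,\\
\mathit{inc}_B\mapsto B^+,&\mathit{dec}_B\mapsto Z\,B^-,&\mathit{zero}_B\mapsto Z_B,
\end{array}$$
except that the last letter becomes $B^-$ alone. The script is therefore one zone short, and only a false test can make up for it.

**Lemma 15.** *Let $e$ be any execution of the script of a balanced word. Then $\mathrm{delay}(e)\le k+1$, with equality iff the word is honest.*

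**Theorem 16.** *Suppose $\mathbb P$ contains a chain of three priorities, and fix any $\mathbb F$ and any $k\ge1$. It is undecidable whether a given $\mathcal I\in\mathcal C$ satisfies $\mathrm{delay}(\mathcal I)\le k$. This remains true under the promise that $\mathrm{delay}(\mathcal I)\le k+1$.*

*Proof.* The scripts of the words of $L_M$ form a regular language. The implementation stores the state of an automaton for this language in shared memory. It goes through a registration phase, a running phase, and a finished phase, which is entered when the automaton accepts. Each step below is atomic and waits until it is enabled.

- During registration, a put of priority $1$ or $2$ may register as a floater. Before each letter that needs a floater, one unused registered put of the right priority copies its value to a shared variable. That put then waits for the finished phase and returns.
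- Any other put performs a letter $[$ or $\langle$ of its own priority, stores its value, and returns. The first $[$ ends registration.
- A removal performs one of the letters $]$, $\rangle$, $\alpha$, $\beta$, $A^+$, $B^+$, $H^+$, and copies the appropriate value. In the last three cases it later performs a letter $A^-$, $B^-$ or $H^-$ of its own type. It then returns the value.

At most two guards of each priority are stored at a time, and values are only copied. So this program $\mathcal I$ is in $\mathcal C$. For every balanced word, the executions of its script belong to $\mathcal I$.

Conversely, consider a differentiated execution of $\mathcal I$. If no floater registers, the script cannot go beyond its first letter, and the delay is $0$. Otherwise the finished phase is reached, since all calls return. Every $A^-$ or $B^-$ is performed by a pending job and no job remains at the end, so the simulated word is balanced.

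Shrink each operation to the interval from its first to its last atomic step. This gives an execution of the script. Shrinking only removes linearizations, so it cannot decrease the delay.

By Lemma 15, $\mathrm{delay}(\mathcal I)\le k+1$, with equality iff $M$ halts. ∎

Taking $k=1$ shows that no algorithm approximates the delay within a factor smaller than two.

## 6 Related work

Linearizability against regular specifications is undecidable for unboundedly many threads [5]. Observers for data-independent implementations were used in [2], and reductions to reachability were given for queues, stacks, registers and mutexes in [6]. The closest work is [7], from which we take the model, the use of covers and the one-register observers. Its characterization concerns $k=0$, and that case of Theorem 10 gives another proof of its reduction. It also obtains an EXPSPACE bound, under a progress assumption. Theorem 12 makes no progress assumption and uses full VASS reachability, and we claim no elementary bound for it.

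Quantitative relaxations of data structures, including out-of-order queues and priority queues, were formalized in [10]. Our definitions of rank error and delay follow [17], where they are measured by replaying one timestamp order of the operations. Theorem 6 optimizes the rank error over all linearizations. The related notion of quasi-linearizability [3] was shown undecidable in [16], where the specification is part of the input. Theorem 16 concerns one fixed specification and data-independent implementations. To our knowledge, neither rank error nor delay had previously been classified for unboundedly many threads.

Efficient algorithms for checking one execution with distinct values are known for unrelaxed queues, stacks and priority queues [8, 1, 13]. The algorithm in Appendix A.1 orders insertions from last to first, in the spirit of Lawler's scheduling rule [12].

Our results do not cover probabilistic guarantees. They also leave open the delay problem for two priorities, and whether finiteness of the delay is decidable.

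## A Proofs in Section 3

### A.1 Proof of Theorem 6

**A certificate excludes rank error at most $k$.** Let $\delta$ be $k$-valid, and consider a linearization of rank error at most $k$. We show that $s_y<\delta_y$ for all $y\in Y$. For a root this is impossible, since $s_r>a_r=\delta_r$.

Suppose some items miss their deadlines. Among them choose $x$ with a minimal priority, then with the least deadline within that priority, and then with the greatest $s_x$. Since $\delta_x<s_x<b_x$, the item $x$ is early, and hence removed. The slot $\tau$ containing $t_x$ is in its window.

Let $y\in S_\delta(x,\tau)$. Then $c_y>t_x$, so $y\ne x$ and $t_y>t_x$. There are two cases.

- If $y$ meets its deadline, then $s_y<\delta_y<t_x$. If in addition $p_y=p_x$, then $s_y<\delta_y\le\delta_x<s_x$.
- If $y$ misses its deadline, the choice of $x$ gives $p_y=p_x$, $\delta_y=\delta_x$ and $s_y<s_x$.

In both cases $x$ overtakes $y$. So $x$ overtakes more than $k$ items, a contradiction.

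**Searching for a certificate.** Start from the $k$-valid map $\delta_y=b_y$, defined on all items. A *group* is the set of all items with a given priority and a given deadline. For a nonempty subset $G$ of a group, let $\delta^G$ be obtained by lowering the deadlines in $G$ by one.

For $x\notin G$, this change preserves the window of $x$ and can only enlarge $S_\delta(x,\tau)$. So if $\delta^G$ is not $k$-valid, the validity condition fails at some $x\in G$.

Process each group as follows, starting with $G$ equal to the whole group.

- If $\delta^G$ is $k$-valid, replace $\delta$ by $\delta^G$. Stop with a certificate if now $\delta_r=a_r$ for some $r$. Otherwise restart with the new groups.
- If it is not, delete from $G$ an item at which validity fails, and repeat until $G$ is empty.

Each restart decreases $\sum_y\delta_y$, so the search takes polynomial time.

Suppose no certificate is found. Then $a_x<\delta_x\le b_x$ for all $x$, and every group was emptied in the last round. Order each group by reversing the order of deletion. Among items of equal priority, say that $y$ *precedes* $x$ if $\delta_y<\delta_x$, or if $y$ comes before $x$ in their common group.

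For each removed item $x$, the failure that caused its deletion gives a slot $\tau_x\in(\max(\delta_x-1,c_x),d_x)$ with the following property.

> $(*)$ At most $k$ items $y$ satisfy $c_y>\tau_x$ together with one of these conditions: $p_y\prec p_x$ and $\delta_y<\tau_x$; or $p_y=p_x\in\mathbb F$ and $y$ precedes $x$.

**Building a linearization.** Visit the slots in increasing order. To *flush* in slot $\tau$ is to remove, as long as possible, a present item $z$ that has $c_z<\tau$ and at most $k$ present items ahead of it.

In slot $\tau$, first flush. Then insert the items of deadline $\tau+\frac12$ one at a time, and flush after each insertion. Insert larger priorities before smaller ones, and insert each group in its order.

Every insertion lies within its put, every removal comes after its call, and no removal overtakes more than $k$ items. It remains to show that each item $x$ with $c_x<\infty$ is removed no later than slot $\tau_x$.

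The item $x$ is inserted in slot $\delta_x-\frac12\le\tau_x$. Consider the end of the first flush of slot $\tau_x$ that follows this insertion, and suppose $x$ is still present. Among the present items $z$ with $c_z<\tau_x$ that are equal to or ahead of $x$, choose one with no other such item ahead of it.

Since the flush has ended, more than $k$ present items $y$ are ahead of $z$. All of them are ahead of $x$, and all have $c_y>\tau_x$ by the choice of $z$. Those of priority $p_x$ precede $x$. Those of smaller priority were inserted in an earlier slot, by the insertion order and the choice of the flush, so they have $\delta_y<\tau_x$. This contradicts $(*)$.

Thus the search yields either a $k$-certificate or a linearization of rank error at most $k$. Running it for each $k$ up to the number of items computes $\mathrm{rank}(e)$. ∎

### A.2 Proof of Lemma 7

If $r$ witnesses $\mathrm{cov}(e)>k$, then setting $\delta_r=a_r$ and making all other items plain gives a $k$-certificate. Hence $\mathrm{cov}(e)\le\mathrm{rank}(e)$.

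For the upper bounds let $w=\mathrm{cov}(e)$. Set $k=w$ if $\mathbb F=\emptyset$, and $k=2w$ otherwise. For each removed $x$, fix a slot $\sigma_x\in(\max(a_x,c_x),d_x)$ with $|N(x,\sigma_x)|\le w$. Suppose that $\delta$ is a $k$-certificate with root $r$.

*Claim. If an early item $z$ is alive at $\tau$, then more than $w$ plain items $y$ with $p_y=p_z$ and $\delta_y\le\delta_z$ are alive at $\tau$.*

We use induction over the finitely many priorities in $e$. Among the early items $x$ with $p_x=p_z$ and $\delta_x\le\delta_z$, choose one with $c_x$ greatest. Then
$$\delta_x\le\delta_z<\tau<c_z\le c_x<\sigma_x.$$
So $\sigma_x$ is in the window of $x$, and $|S_\delta(x,\sigma_x)|>k$.

The members of $S_\delta(x,\sigma_x)$ of priority smaller than $p_x$ are plain. Otherwise the induction hypothesis would give more than $w$ members of $N(x,\sigma_x)$. Being plain, they lie in $N(x,\sigma_x)$, so there are at most $w$ of them.

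Hence more than $k-w$ members have priority $p_x$. If $\mathbb F=\emptyset$ this is impossible, and the claim holds vacuously. Otherwise there are more than $w$ of them. Each satisfies $\delta_y\le\delta_x$ and $c_y>\sigma_x>c_x$. So each is alive at $\tau$, and is plain by the choice of $x$. This proves the claim.

The slot $\sigma_r$ is in the window of $r$, and the plain members of $S_\delta(r,\sigma_r)$ lie in $N(r,\sigma_r)$. So there are at most $w$ plain members. As $|S_\delta(r,\sigma_r)|>k\ge w$, some member is early. The claim then gives more than $w$ plain members, a contradiction. By Theorem 6, $\mathrm{rank}(e)\le k$. ∎

### A.3 Proof of Lemma 8

Let $r$ be the root. Deleting any $y\ne r$ from $Y$ destroys validity. So there are an early item $x$ and a slot $\tau$ in its window such that
$$y\in S_\delta(x,\tau)\quad\text{and}\quad|S_\delta(x,\tau)|=k+1.$$
We say that $y$ *supports* $x$ at $\tau$. In particular $\delta_y<c_y$ and $p_y\ne p_\infty$.

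Call $y$ *light* if it is alive at some slot where at most $k+1$ items of priority $\preceq p_y$ are alive. Such a slot is a *witness* for $y$. We bound three sets of items.

**Non-root items that are not light.** Suppose $y$ supports $x$ at $\tau$. If $p_y\prec p_x$, then $S_\delta(x,\tau)$ contains all items of priority $\preceq p_y$ alive at $\tau$, so $y$ is light. Otherwise $p_y=p_x\in\mathbb F$, $\delta_y\le\delta_x$ and $c_x<\tau<c_y$. In that case $y$ is alive whenever $x$ is, so $y$ is light if $x$ is.

Start from a non-light $y\ne r$ and repeatedly pass to a supported item. All items met are non-light and have the same priority in $\mathbb F$. Along the sequence $\delta$ does not decrease and $c$ strictly decreases, so the sequence reaches $r$. Let its last step be from $y'$, which supports $r$ at $\tau$.

Let $\tau^*$ be the first slot in the window of $r$ with $|S_\delta(r,\tau^*)|=k+1$. Then
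$$\delta_y\le\delta_r<\tau^*\le\tau<c_{y'}\le c_y,$$
so $y\in S_\delta(r,\tau^*)$. There are therefore at most $k+1$ such items in total.

**Light items of priority $p$ alive at a slot $\tau$.** Fix a witness for each. Those whose witness is at most $\tau$ are all alive at the latest of these witnesses, so they number at most $k+1$. By symmetry the total is at most $2(k+1)$.

**Light, early, non-root items of priority $p$ with $c_y<\tau<d_y$.** Let $x$ be the one with $c_x$ least. Since $\delta_x<c_x$, every slot in $(c_x,\tau)$ is in the window of $x$.

Suppose one of these items $y$ has $\delta_y\ge c_x$. Every slot $\sigma$ at which $y$ is alive then lies in $(c_x,\tau)$. Moreover $y\notin S_\delta(x,\sigma)$, because $\delta_y>\delta_x$. So at least $k+2$ items of priority $\preceq p$ are alive at $\sigma$, which contradicts the lightness of $y$.

Hence all these items are alive at $c_x-\frac12$. By the previous case they number at most $2(k+1)$.

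The three bounds add up to $5(k+1)$. ∎

## B Proofs in Section 4

### B.1 Proof of Theorem 9

Let $e$ be sane with $\mathrm{rank}(e)>k$. Take a $k$-certificate with minimal domain. Intervals of which at most $m$ contain any one point can be coloured with $m$ colours so that intersecting intervals differ. By Lemma 8, we can therefore give each non-root item of the certificate a colour of its own priority and kind, in such a way that items of the same colour have disjoint spans.

Give the root the colour $\rho$ and all other values the colour $\top$. Let the observer open the record of each early non-root item $y$ after action $\delta_y$. Its tests are then exactly the conditions of Definition 5, so it accepts.

Conversely, suppose that a renaming of a sane execution $e$ is accepted. We associate an item of $e$ and a deadline with each record.

- The root record corresponds to the unique item $r$ of colour $\rho$. Set $\delta_r=a_r$.
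- Calls and returns of removals of an early colour alternate. So a record of this colour identifies one removal, and hence one item $x$. Let $\delta_x$ be the minimum of $b_x$ and the opening time.
- Suppose the $i$-th record of a plain colour is alive in $(b,c)$. Then $i$ puts of this colour have returned by position $b$, while only $i-1$ removals of this colour are called before $c$. So some item $y$ of this colour has $b_y\le b$ and $c_y\ge c$. Choose one, and set $\delta_y=b_y$.

In every case the item has the priority of its record, has a deadline no later than the opening time, and is alive whenever the record is. Records that are alive together have different colours, so they correspond to different items.

If an item $x$ is early under $\delta$, then $\delta_x$ is the opening time of its record. Its window consists of the slots in which that record is waiting. The test of the observer thus gives $|S_\delta(x,\tau)|>k$ throughout the window. So $\delta$ is a $k$-certificate, and $\mathrm{rank}(e)>k$ by Theorem 6. ∎

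### B.2 Proof of Proposition 11

Let $\mathbb P$ have a least element $\bot$ and elements $p_i,q_i$ for $i\ge1$, with the order generated by $p_{i+1}\prec p_i$ and $q_i\prec p_i$.

Take items $w_i,z_i$ of priority $p_i$ for $i\le n+1$, and items $x_i,y_i$ of priority $q_i$ for $i\le n$. In the execution $e$, the puts of $x_1,\dots,x_n$ and $z_2,\dots,z_{n+1}$ are called at the beginning and return at the end. In between, the following operations run sequentially:

1. $\mathit{put}(w_1)\cdot\mathit{put}(z_1)$;
2. for $i=1,\dots,n$: $\ \mathit{put}(y_i)\cdot\mathit{put}(w_{i+1})\cdot\mathit{rm}(z_i)\cdot\mathit{rm}(w_i)$;
3. four puts of priority $\bot$;
4. $\mathit{rm}(z_{n+1})\cdot\mathit{rm}(w_{n+1})$, and then for $i=1,\dots,n$: $\ \mathit{rm}(x_i)\cdot\mathit{rm}(y_i)$.

Suppose $e$ has a linearization of rank error at most $4$. Each removal in step 4 overtakes the four items of step 3, and hence nothing else. So each $x_i$ is inserted before $y_i$, and $z_{n+1}$ is inserted before $w_{n+1}$.

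If $z_{i+1}$ is inserted before $w_{i+1}$, then $z_i$ overtakes $x_i,y_i,z_{i+1},w_{i+1}$. So $z_i$ must be inserted before $w_i$. By induction $z_1$ is inserted before $w_1$, which step 1 excludes. Thus $\mathrm{rank}(e)>4$.

An observer that detects $\{e:\mathrm{rank}(e)>4\}$ accepts some renaming of $e$. If $n$ exceeds the number of colours, two items $y_i,y_j$ with $i<j$ get the same colour. Let $e'$ be $e$ with $\mathit{rm}(y_i)$ and $\mathit{rm}(y_j)$ exchanged. The accepted word is also a renaming of $e'$. We reach a contradiction by showing that $\mathrm{rank}(e')\le4$.

Insert $x_j$ and $z_2,\dots,z_j$ immediately before their own removals. Insert every other $x_l$ immediately before $y_l$, and every $z_l$ with $l>j$ immediately before $w_l$.

The removals in step 4 now overtake only the four items of priority $\bot$. In step 2, the item $w_l$ can overtake only $x_l,y_l,z_{l+1},w_{l+1}$. The item $z_l$ can overtake only these four and $w_l$, and it always misses one of the five:

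- if $l<j$, then $z_{l+1}$ is not yet present;
- if $l=j$, then $x_l$ is not yet present;
- if $l>j$, then $w_l$ is not ahead of $z_l$. ∎

## C Proofs in Section 5

### C.1 Proof of Lemma 13

The conditions are necessary, because the removals being counted overtake the guard.

Conversely, fix a placement that satisfies them. Only the insertion times of the floaters remain to be chosen. Insert each floater of priority $2$ immediately before its removal.

For a floater of priority $1$, consider the oldest guard of priority $1$ present at its removal, and insert the floater immediately before that guard. Floaters attached to the same guard are inserted in their order of removal. If there is no such guard, insert the floater immediately before its own removal.

Guards of equal priority leave in FIFO order. A floater attached to a guard leaves before that guard, and after all older guards of priority $1$ and their floaters. So items of equal priority leave in the order of their insertion, and none overtakes another, whatever $\mathbb F$ is.

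Each guard is therefore overtaken at most $m$ times. An attached floater is overtaken only by removals of priority $2$ in the frame of its guard. The other floaters are never overtaken. ∎

### C.2 Proof of Lemma 14

We apply Lemma 13 with $m=k$. Every cell contains either $k$ or $k-1$ of the letters $\alpha,\beta,\rangle$. In the first case we call it a *wall*, and no job can be placed in it. In the second case it is *free*, and has room for one job.

Consecutive cells overlap, so every point in the interval of a job lies in some cell. The initial cell and the last cell of each zone are walls. Hence each job must be placed in a free cell of a zone during which it is pending. Free cells and frames lie within their zones, so the zones can be considered independently.

The zone $Z_B$ has one free cell and no frame. The zone $Z_A$ has two free cells, both inside a frame that already contains $\beta^k$. Each free cell has a part lying in no other cell. So these two zones accept exactly the stated sets of jobs.

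The zone $Z$ has three free cells $X_1,X_2,X_3$, which contain the first three occurrences of $u$. It has two frames. Each contains $\beta^{k-1}$, and so has room for one job of priority $2$. The first frame contains $X_1$ and $X_2$. The second starts inside $X_1\cap X_2$, after $H^+$, and contains the rest of $X_2$ and all of $X_3$.

The interval of the $H$-job lies within $X_2$ and the following wall, so this job must be placed in $X_2$. It fills $X_2$ and the first frame. Thus $X_1$ can take at most one further job, which must be an $A$-job, and $X_3$ can take at most one job.

If $X_3$ takes a $B$-job, the $H$-job must precede the second frame. It then lies in $X_1$ and fills that cell too. This proves that condition 3 is necessary.

Both options can be realized. For two $A$-jobs, place them in $X_1$ and $X_3$ and the $H$-job in $X_2$, each at a point lying in no other cell. For one $B$-job, place it at such a point of $X_3$, and place the $H$-job immediately after its call. ∎

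### C.3 Proof of Lemma 15

A *unit* is one $B$-job or a pair of $A$-jobs. Between the images of consecutive letters of the word, the number of pending $B$-jobs is the value of $B$. The number of pending $A$-jobs is twice the value of $A$.

**The delay is at most $k+1$.** In each $Z$, place the unit that returns just after it, as in the proof of Lemma 14. Place the remaining $B$-job just before its return, which is in the last wall and outside all frames. Lemma 13 applies with $m=k+1$.

**An honest word gives delay greater than $k$.** Let the word have $n$ increments. It then has $n$ decrements, so its script has $n-1$ copies of $Z$. Suppose there is an assignment as in Lemma 14.

No $B$-job is pending during a $Z_B$, and no $Z_A$ accepts one. So every $B$-job occupies a copy of $Z$ by itself.

Cut the script at the zones $Z_A$. No $A$-job is pending during these zones, so every $A$-job is assigned within the piece in which it is called. A piece with $j$ increments of $A$ has $2j$ such jobs. By (P1) it contains at most one $Z_B$. Hence at least $2j-1$ of its $A$-jobs go to copies of $Z$, and they occupy at least $j$ copies.

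Altogether at least $n$ copies of $Z$ are occupied, a contradiction.

**A dishonest word gives delay at most $k$.** Before the first false test, assign to each $Z$ the unit that returns just after it. At the false test, a unit of the tested type is pending. Assign it to the zone of this test.

From then on we maintain the following invariant: all jobs that have returned are assigned, and the pending jobs that are already assigned form exactly one unit $U$. Later tests receive no job. At a later $Z$, let $R$ be the unit about to return.

- If $R\cap U=\emptyset$, assign $R$ to this zone.
- If $R=U$, then another unit is pending by (P2). Assign it to this zone, and let it be the new $U$.
- Otherwise $R$ and $U$ are pairs of $A$-jobs with one job in common. The number of pending $A$-jobs is even, so there is a pending $A$-job $g\notin R\cup U$. Assign $g$ and the job in $R\setminus U$ to this zone. The new $U$ is $(U\setminus R)\cup\{g\}$.

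Just before the last $B^-$, only one job is pending. By the invariant it is already assigned. So all jobs are assigned, and Lemma 14 gives delay at most $k$. ∎
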